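\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{rem}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}

\title{\LARGE \bf Distributed Cooperative Manipulation under Timed Specifications\\ without Rigid Grasps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the transport of an object by $N$ agents under Metric Interval Temporal Logic (MITL) specifications when the grasps need not be rigid. Each agent acts at a fixed contact, measures only the motion of that contact, and draws its input from its own convex set. The agents share a clock, an inertial frame and an off-line plan. We give a protocol that uses no dynamic model, grasp offsets, force sensing or communication. For conic input sets and exact measurements, it enforces prescribed performance under force closure, and force closure is necessary for arbitrarily accurate tracking with bounded effort under all loads. For compact input sets, Lipschitz dynamics and a start on the plan, it follows every feasible plan to any accuracy over a finite horizon, without any actuation margin. Over an infinite horizon, a margin in short, regularly recurring windows suffices. These results presume that the contacts hold. We prove that the contact forces do stay in their friction cones if the margin is permanent, the load is Lipschitz, the start is in equilibrium and the input sets leave room for the agents' own dynamics. The timed-transition theorem of Verginis and Dimarogonas, which needs rigid grasps, known offsets and unconstrained inputs, is recovered as a special case.
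\end{abstract}

\section{Introduction}

A team of robots can move loads that no single member can, and timed temporal logic can state where the load must be and when. Verginis and Dimarogonas \cite{VD17} connected the two. Their main theorem gives a model-free protocol, without communication or force sensing, that takes an object to an adjacent region in any prescribed time. The coupled system can then be treated as a finite timed transition system. The theorem requires that every agent grasp the object rigidly, know its offset from the center of mass, and be able to apply any wrench. Thus every agent sees the whole state and could carry the object alone. Non-rigid grasps and uncertain geometry are left there as future work.

Later work on prescribed performance and temporal logic in cooperative manipulation retains rigid grasps \cite{VD18,VMD20,Sewlia22}. Unknown offsets are treated adaptively in \cite{Culbertson21}, with rigid attachments and a common measurement of the object's state. Rolling contacts are treated in \cite{Shaw23}, with parameter adaptation and event-triggered communication. Communication-free schemes for planar transport \cite{Wang16,Nguyen26} and learned policies for carrying by contact alone \cite{Pandit26} do not aim at prescribed bounds on the spatial pose.

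Regarding input limits, funnel control \cite{IRS02} and prescribed performance control \cite{BR14} have been adapted either by widening the funnel \cite{Berger24} or by imposing sufficient worst-case feasibility conditions \cite{Das25}. Bounded model-free tracking for fully actuated mechanical systems goes back at least to Pyatnitskii's decomposition principle \cite{Pyat88,Ziv12}. A team with non-rigid contacts poses a further difficulty. No agent observes the whole error or can correct it, and the agents' forces may cancel, so that local high-gain loops could build up internal forces without bound.

In this paper we give one local rule for all these agents and prove the following.
\begin{enumerate}
\item For conic input sets and exact measurements, force closure yields prescribed performance with bounded inputs, for any control gains. Force closure is also necessary for tracking under all loads with effort independent of the accuracy (Theorem~\ref{th:cone}).
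\item For compact input sets, Lipschitz dynamics and zero initial error, the rule tracks a plan over a finite horizon if and only if some inputs do, even inputs chosen centrally with knowledge of all disturbances. No margin, force closure or full actuation is needed. Arbitrarily short windows of margin, recurring with bounded gaps, give an infinite horizon (Theorem~\ref{th:compact}).
\item With a permanent margin, a Lipschitz load and a start in equilibrium, the inputs stay uniformly close to the optimal centralized load distribution. For input sets with enough clearance, frictional contacts are then maintained without force sensing (Theorem~\ref{th:force}).
\end{enumerate}
The first two statements concern the dynamics with closed contacts. In the last two, the accuracy parameter must lie below a threshold that depends on the plant.

Several ingredients are borrowed. For unconstrained inputs our rule is the funnel controller of \cite{IRS02}, applied to a filtered error as in \cite{Paul26}. Control along positively spanning directions appears in simplex sliding modes \cite{BPZ04}. The comparison with an unknown feasible input is the regularized extremal shift of \cite{KS88,OK95}. The use of a physical signal as a Lagrange multiplier follows load-side frequency control \cite{Zhao14}. What we add is an analysis in which the agents see different parts of the error. It rests on the fact that, in a frame moving with the plan, their signals are consistent up to a quadratic defect.

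Section~\ref{sec:prel} collects background and Section~\ref{sec:problem} sets up the model and the problem. Section~\ref{sec:main} contains the protocol and the proofs. Section~\ref{sec:examples} gives examples that delimit the results, and Section~\ref{sec:concl} closes the paper.

\section{Notation and Preliminaries}\label{sec:prel}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary fixed norm on $\R^n$, and $\mathcal B(p,a)$ for the open Euclidean ball. The matrix $S(a)$ satisfies $S(a)b=a\times b$, and $\partial k$ is the Jacobian of a map $k$. Sums and maxima over $i$ range over $\{1,\dots,N\}$. The projection onto a closed convex set $K$ is $P_K$. It is nonexpansive. If $K$ is a cone, $P_K$ is positively homogeneous, $\nabla\frac12|P_Kv|^2=P_Kv$, and
\begin{equation}
v^TP_Kv=|P_Kv|^2,\qquad v^Tz\le (P_Kv)^Tz\quad\forall z\in K. \label{eq:proj}
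\end{equation}

\subsection{Metric Interval Temporal Logic (MITL)}
MITL formulas \cite{AFH96} are built from a set $\mathcal{AP}$ of atomic propositions by Boolean connectives and by temporal operators indexed with nonsingular intervals. We use the point-wise semantics. We need only the fact that the truth of a formula is determined by a timed word, that is, a sequence of subsets of $\mathcal{AP}$ with increasing time stamps.

\subsection{Dynamical Systems}
Solutions are locally absolutely continuous, and differential relations hold almost everywhere.

\begin{thm}[{\cite[Sec.~I.5]{Hale80}}]\label{th:ode}
Let $\Omega$ be relatively open in $\R_{\ge0}\times\R^d$. Let $H:\Omega\to\R^d$ be measurable in $t$, continuous in $z$ and bounded on compact sets. Then $\dot z=H(t,z)$ has a maximal solution from each $(0,z_0)\in\Omega$. If a maximal solution has a bounded interval of existence, its graph lies in no compact subset of $\Omega$.
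\end{thm}

\section{Problem Formulation}\label{sec:problem}

Consider $N$ agents in contact with a rigid object in a bounded workspace $\mathcal W\subset\R^3$. The contacts are fixed on the object. The agents share a clock and an inertial frame, and they receive a plan off-line. On-line, each agent measures only the position and velocity of its own contact.

\subsection{System model}

\subsubsection{Kinematics}
Let $g(t)\in SE(3)$ be the displacement that takes the object from its initial pose to its pose at time $t$. A \emph{plan} is a bounded curve $g_d(t)\in SE(3)$ that starts at the identity and has a bounded Lipschitz derivative. The pose error $x=(x_p,x_\theta)\in\R^6$, with $|x_\theta|<\pi$, is defined by
\[
g_d^{-1}g:\ a\mapsto o+x_p+e^{S(x_\theta)}(a-o),
\]
where $o$ is a fixed, known point of $\mathcal W$. An agent whose contact point is $p_i(t)$ computes
\begin{align}
e_i&=g_d(t)^{-1}(p_i(t))-p_i(0)\nonumber\\
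&=x_p+(e^{S(x_\theta)}-I)(p_i(0)-o). \label{eq:point}
\end{align}
An agent with a rigid grasp obtains $g(t)$ as the displacement of its own end-effector, and may take $e_i=x$. Neither computation involves a grasp offset. In both cases
\begin{equation}
e_i=k_i(x),\qquad k_i(0)=0, \label{eq:k}
\end{equation}
with $k_i$ smooth and \emph{independent of time}. We allow any smooth maps \eqref{eq:k}, in any dimension $n$, on a ball $X=\{x\in\R^n:\|x\|\le\bar r\}$.

\subsubsection{Object Dynamics}
Let $f_i$ be the generalized force, conjugate to $e_i$, that agent $i$ transmits to the object. Then
\begin{equation}
M_O(x,t)\ddot x+h_O(x,\dot x,t)=\textstyle\sum_i\partial k_i(x)^Tf_i. \label{eq:object}
\end{equation}
The term $h_O$ collects gravity, velocity-dependent forces, disturbances and the inertial forces due to the plan.

\subsubsection{Agent Dynamics}
In its contact coordinates, agent $i$ obeys
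\begin{equation}
M_i(e_i,t)\ddot e_i+h_i(e_i,\dot e_i,t)=Q_i(e_i,t)u_i-f_i, \label{eq:agent}
\end{equation}
with $u_i\in U_i$. The agent knows the matrix $Q_i$ and the nonempty closed convex set $U_i$. For example, $U_i=\R^6$ describes an unconstrained rigid grasp, $U_i=\R^3$ a spherical joint, and a cone in $\R^3$ a fingertip. For a taut cable or a thruster, $Q_i$ is a unit vector and $U_i$ an interval. We put $U=\prod_iU_i$.

\subsubsection{Coupled Dynamics}
Eliminating $f_i$ gives
\begin{equation}
M(x,t)\ddot x+h(x,\dot x,t)=\textstyle\sum_iJ_i(x,t)^Tu_i, \label{eq:coupled}
\end{equation}
where $J_i=Q_i^T\partial k_i$ and $M=M_O+\sum_i\partial k_i^TM_i\partial k_i$. Both $M$ and $h$ are unknown. We call $w(t)=h(0,0,t)$ the \emph{load} of the plan. The first assumption below holds throughout, and the second only where stated.

\begin{assum}\label{as:1}
On $X\times\R_{\ge0}$, $M$ is continuous and symmetric with $\underline mI\le M\le\overline mI$ and $\underline m>0$, and each $Q_i(k_i(x),t)$ is bounded and Lipschitz. The map $h$ is continuous in $(x,\dot x)$, measurable in $t$, and bounded uniformly in $t$ for bounded $\dot x$.
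\end{assum}

\begin{assum}\label{as:2}
$M$ is Lipschitz in $(x,t)$, and there is $C_h$ such that $|h(x,v,t)-w(t)|\le C_h(|x|+|v|)$ whenever $|v|\le1$.
\end{assum}

By Taylor's formula and $k_i(0)=0$, there is a constant $\Lambda\ge0$ with
\begin{equation}
|Q_i^T(k_i(x)-\partial k_i(x)x)|\le\Lambda\|x\|^2 \label{eq:Lambda}
\end{equation}
for all $i$, $x\in X$ and $t\ge0$. For linear $k_i$ we take $\Lambda=0$.

\begin{rem}
Equation \eqref{eq:coupled} describes the motion while the contacts hold. Grasps and joints always hold. For a unilateral contact whose agent has negligible dynamics, $f_i=Q_iu_i$, so the contact condition is a constraint on the input. Theorem~\ref{th:force} treats fingertips with unknown, non-negligible dynamics.
\end{rem}

\subsection{Workspace Partition}
We use the partition of \cite{VD17}. Let $p_O$ be the object's center of mass, and let every point of the object and the agents lie within distance $\hat L$ of $p_O$. The workspace is divided into cubes $\pi_1,\dots,\pi_R$ with centers $p^c_j$ and side $2(\hat L+l_0)$, where $l_0>0$.

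\begin{defn}
The system is \emph{in} $\pi_j$ if $|p_O-p^c_j|<l_0$. It performs the \emph{transition} $\pi_j\to\pi_{j'}$ on $[t,t']$ if it is in $\pi_j$ at $t$, is in $\pi_{j'}$ at $t'$, and in between its inputs are bounded and its whole volume stays in $\pi_j\cup\pi_{j'}$.
\end{defn}

\subsection{Specification}
A labeling $\mathcal L$ assigns a subset of $\mathcal{AP}$ to each region. A \emph{timed run} is a sequence $r=(\pi_{j_1},t_1)(\pi_{j_2},t_2)\dots$ with $0=t_1<t_2<\dots$. It satisfies a formula $\phi$ if the word $(\mathcal L(\pi_{j_m}),t_m)_m$ does. The system \emph{executes} $r$ if it performs $\pi_{j_m}\to\pi_{j_{m+1}}$ on $[t_m,t_{m+1}]$ for every $m$.

\begin{problem}\label{pr:1}
Given an MITL formula $\phi$, find feedback laws $u_i(e_i,\dot e_i,t)\in U_i$ under which \eqref{eq:coupled} executes a timed run that satisfies $\phi$.
\end{problem}

\section{Main Results}\label{sec:main}

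\subsection{Control Design}
The agents receive a rate $\lambda\ge0$ and a width $\rho>0$ with the plan. Each agent also picks a nominal input $u_i^0\in U_i$ and a load sharing gain $\gamma_i>0$.

\textbf{Step I.} Form the local filtered error and normalize it:
\begin{equation}
s_i=Q_i^T(\dot e_i+\lambda e_i),\qquad \xi_i=s_i/\rho. \label{eq:si}
\end{equation}

\textbf{Step II.} With $c_i(z)=|z|-\gamma_i\ln(1+|z|/\gamma_i)$, apply
\begin{equation}
u_i=\operatorname*{arg\,min}_{v\in U_i}\ \big\{\xi_i^Tv+c_i(v-u_i^0)\big\}. \label{eq:law}
\end{equation}

The function $c_i$ is twice continuously differentiable, with
\begin{equation}
0\le c_i(z)\le|z|,\qquad \nabla^2c_i(z)\ge\frac{\gamma_i}{(\gamma_i+|z|)^2}I. \label{eq:c}
\end{equation}
If $U_i$ is compact, the program \eqref{eq:law} is strongly convex, so $u_i$ is a globally Lipschitz function of $\xi_i$. If $U_i=u_i^0+K_i$ for a closed convex cone $K_i$, then \eqref{eq:proj} reduces \eqref{eq:law} to a scalar problem along $\zeta_i=P_{K_i}(-\xi_i)$. For $|\zeta_i|<1$ its solution is
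\begin{equation}
u_i=u_i^0+z_i,\qquad z_i=\frac{\gamma_i\zeta_i}{1-|\zeta_i|}. \label{eq:conelaw}
\end{equation}
Each agent thus places a barrier only on the part of its error that it can oppose.

For the analysis we use $s=\dot x+\lambda x$, which the agents need not know. By \eqref{eq:k} and \eqref{eq:Lambda},
\begin{equation}
s_i=J_is+d_i,\qquad |d_i|\le\Lambda\lambda\|x\|^2. \label{eq:defect}
\end{equation}

We compare the protocol with arbitrary inputs, which may be centralized, model-based and noncausal.

\begin{defn}
The plan is \emph{trackable} on an interval if there is a uniformly bounded sequence of measurable inputs with values in $U$, with corresponding solutions of \eqref{eq:coupled} for which $x\to0$ and $\dot x\to0$ uniformly on that interval.
\end{defn}

\begin{lem}\label{lem:limit}
Let the plan be trackable on an interval by inputs with $\sum_i|u_i-u_i^0|\le H$. Then, for almost every $t$ in the interval, some $u\in U$ with the same bound satisfies $\sum_iJ_i(0,t)^Tu_i=w(t)$.
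\end{lem}

\begin{proof}
On a compact subinterval, pass to a subsequence of inputs that converges weakly in $L^2$. Its limit $u$ takes values in the same closed convex set. Along the solutions, $M^{-1}$, $J_i$ and $h$ converge boundedly and pointwise. Hence the accelerations converge weakly to $M(0,t)^{-1}(\sum_iJ_i(0,t)^Tu_i-w)$. Their integrals over any subinterval are increments of $\dot x$ and tend to zero. The weak limit therefore vanishes.
\end{proof}

We first consider conic input sets.

\begin{defn}
The team has \emph{force closure of quality} $\sigma>0$ on $X'\subset X$ if
\begin{equation}
\max_i|P_{K_i}(J_i(x,t)v)|\ge\sigma\|v\| \label{eq:closure}
\end{equation}
for all $x\in X'$, $t\ge0$ and $v\in\R^n$.
\end{defn}

The left side of \eqref{eq:closure} is the support function of the set of wrenches $\sum_iJ_i^Tz_i$ with $z_i\in K_i$ and $\sum_i|z_i|\le1$. For the Euclidean norm, $\sigma$ is therefore a lower bound on the grasp quality of \cite{FC92}.

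\begin{thm}\label{th:cone}
Let $U_i=u_i^0+K_i$, with closed convex cones $K_i$.

(i) Suppose that the team has force closure of quality $\sigma$ on $\{\|x\|\le\bar\psi\}\subset X$. Let $\psi$ be a $C^1$ function with $0<\psi\le\bar\psi$ and $|\dot\psi|\le\ell\psi$. Set $\rho=\kappa\psi$, where the constants $\lambda,\kappa$ satisfy
\begin{equation}
\Lambda\lambda\bar\psi<\kappa\le\sigma(\lambda-\ell)-\Lambda\lambda\bar\psi. \label{eq:tuning}
\end{equation}
Such constants exist whenever $2\Lambda\bar\psi<\sigma$. Let $\|x(0)\|<\psi(0)$ and $|\zeta_i(0)|<1$ for all $i$. Then, for any gains $\gamma_i>0$, every maximal closed-loop solution exists on $\R_{\ge0}$, has bounded inputs, and satisfies
\[
\|x(t)\|<\psi(t),\qquad\|\dot x(t)\|\le2\lambda\psi(t).
\]
If $x(0)=\dot x(0)=0$, one input bound serves all $\psi$ with the given $\bar\psi,\ell,\lambda,\kappa$.

(ii) Conversely, fix $M$ and suppose that the plan is trackable on $\R_{\ge0}$ for every $h$ allowed by Assumption~\ref{as:1}. Then the team has force closure of some quality $\sigma$ on a ball $\{\|x\|\le\bar\psi\}$ with $\bar\psi>0$ and $2\Lambda\bar\psi<\sigma$.
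\end{thm}

\begin{proof}
(i) Theorem~\ref{th:ode} applies on
\[
\Omega=\{(t,x,\dot x):\|x\|<\psi(t),\ |\zeta_i|<1\ \forall i\}.
\]
Consider a maximal solution on $[0,t_{\max})$ and put $\alpha=\Lambda\lambda\bar\psi/\kappa<1$. By \eqref{eq:defect}, $|d_i|\le\alpha\rho$.

We first show that the one-sided barriers together bound the whole error. Apply \eqref{eq:closure} to $v=-s$. Since $-J_is=-s_i+d_i$,
\begin{equation}
\sigma\|s\|\le\max_i(\rho|\zeta_i|+|d_i|)\le(1+\alpha)\rho. \label{eq:sbound}
\end{equation}
By \eqref{eq:tuning}, this gives $\|s\|\le(\lambda-\ell)\psi\le\dot\psi+\lambda\psi$. Variation of constants in $\dot x=-\lambda x+s$ yields
\begin{equation}
\|x(t)\|\le\psi(t)-e^{-\lambda t}\big(\psi(0)-\|x(0)\|\big), \label{eq:xbound}
\end{equation}
and also $\|\dot x\|\le\|s\|+\lambda\|x\|\le2\lambda\psi$.

Next we show that large inputs cannot cancel each other. Put $W=\sum_iJ_i^Tz_i$, $Z=\sum_i|z_i|$ and $\Gamma=\sum_i\gamma_i$. By \eqref{eq:proj} and \eqref{eq:conelaw},
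\[
-z_i^T\xi_i=|z_i||\zeta_i|=|z_i|-\gamma_i|\zeta_i|\ge|z_i|-\gamma_i.
\]
Therefore
\[
-s^TW=\textstyle\sum_iz_i^T(d_i-s_i)\ge\rho\big((1-\alpha)Z-\Gamma\big).
\]
By \eqref{eq:sbound}, $|s|\le C_\sigma\rho$, where $C_\sigma$ depends only on $\sigma$ and the norm. Hence
\begin{equation}
C_\sigma|W|\ge(1-\alpha)Z-\Gamma. \label{eq:nocancel}
\end{equation}

Now consider $V=\sum_iV_i$, where
\begin{align*}
V_i&=\gamma_i\big(-|\zeta_i|-\ln(1-|\zeta_i|)\big)\\
&=\gamma_i\big(\ln(1+|z_i|/\gamma_i)-|\zeta_i|\big).
\end{align*}
As a function of $\frac12|\zeta_i|^2$, $V_i$ has derivative $\gamma_i/(1-|\zeta_i|)$. It is therefore $C^1$ in $\xi_i$, with gradient $-z_i$. Moreover,
\begin{equation}
0\le V_i\le|z_i|\le\gamma_ie^{1+V_i/\gamma_i}. \label{eq:Vz}
\end{equation}
Differentiating \eqref{eq:si} and using \eqref{eq:coupled}, we get
\[
\rho\dot\xi_i=\dot s_i-(\dot\psi/\psi)s_i=J_iM^{-1}W+b_i,
\]
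where $b_i$ collects the terms that do not contain $z_1,\dots,z_N$. Assumption~\ref{as:1}, together with $\|x\|\le\bar\psi$, $\|\dot x\|\le2\lambda\bar\psi$ and $|\dot\psi/\psi|\le\ell$, gives $|b_i|\le b$ with $b$ independent of $t_{\max}$ and $\psi$. Thus
\[
\rho\dot V=-W^TM^{-1}W-\textstyle\sum_iz_i^Tb_i\le-|W|^2/\overline m+bZ.
\]
By \eqref{eq:nocancel}, the right side is nonpositive once $Z\ge Z_*$, where $Z_*$ depends only on $b,\overline m,C_\sigma,\alpha,\Gamma$. Since $V\le Z$, we conclude that $V(t)\le\max\{V(0),Z_*\}$.

By \eqref{eq:Vz} the inputs are bounded, so each $|\zeta_i|$ stays away from $1$. If $t_{\max}$ were finite, this and \eqref{eq:xbound} would confine the graph to a compact subset of $\Omega$. Hence $t_{\max}=\infty$. For zero initial error $V(0)=0$, which proves the last claim.

(ii) Take $h=\bar w+\sum_iJ_i^Tu_i^0$, where $\bar w$ ranges over the $2n$ signed coordinate vectors. Lemma~\ref{lem:limit} gives a common $H$ such that, for almost every $t$, each $\bar w$ equals $\sum_iJ_i(0,t)^Tz_i$ with $z_i\in K_i$ and $\sum_i|z_i|\le H$. Taking inner products with $v$ and using \eqref{eq:proj},
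\[
\max_{1\le k\le n}|v_k|\le H\max_i|P_{K_i}(J_i(0,t)v)|.
\]
The $J_i$ are Lipschitz. The inequality therefore holds for all $t$ and, with $2H$ in place of $H$, for all $x$ in a ball around $0$. Shrinking this ball gives $2\Lambda\bar\psi<\sigma$.
\end{proof}

\begin{rem}\label{rem:source}
Theorem~\ref{th:cone} recovers the transition guarantee of \cite[Thm.~2]{VD17}. In that setting every agent knows the pose error relative to a path joining two region centers, and can apply any generalized force. Let $x$ consist of two blocks: the position error divided by $l_0$, and the orientation error divided by a constant exceeding its initial norm. Let $\|x\|$ be the larger block norm, and count each agent as two agents, one per block, with $K_i=\R^3$. Then $\Lambda=0$ and $\sigma=1$. With $\psi\equiv1$ and $\kappa=\lambda$, the hypotheses hold for any start in the initial region and any initial velocity, once $\lambda$ is large. The position error then stays below $l_0$, which gives the transition. Componentwise bounds follow in the same way, by dividing each coordinate by its performance function and using the maximum norm.
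\end{rem}

We turn to compact input sets. Here $\rho$ is constant and measurements may be inexact. Agent $i$ uses $\xi_i=\hat s_i/\rho$ in \eqref{eq:law}, where $\hat s_i-s_i$ is measurable and $|\hat s_i-s_i|\le\nu$. The errors of different agents may be unrelated. We write
\[
\varepsilon=\rho+\nu,\qquad y=|x|+|\dot x|.
\]

\begin{defn}
The plan has \emph{margin} $\delta\ge0$ on an interval if, for almost every $t$ in it and all $|v|\le1$,
\[
w(t)+\delta v\in\textstyle\sum_iJ_i(0,t)^TU_i.
\]
It is \emph{feasible} there if this holds with $\delta=0$.
\end{defn}

\begin{thm}\label{th:compact}
Let the $U_i$ be compact, let Assumption~\ref{as:2} hold, and let $x(0)=\dot x(0)=0$. In each case below there are $C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and any gains $\gamma_i>0$, every maximal closed-loop solution exists on the stated interval and obeys the stated bound.

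(i) If the plan is feasible on $[0,T]$ and $\lambda\ge0$ is constant, then $y\le C\sqrt\varepsilon$ on $[0,T]$.

(ii) Let the plan be feasible on $\R_{\ge0}$. Let it have margin $\delta>0$ on an infinite sequence of disjoint windows of length $\tau>0$, each preceded by a gap of length at most $T$. Let $\lambda=0$ in the gaps and $\lambda=\lambda_*$ in the windows, where $\lambda_*$ is any sufficiently large constant. Then $y\le C\sqrt\varepsilon$ on $\R_{\ge0}$.

(iii) If the plan has margin $\delta>0$ on $\R_{\ge0}$ and $\lambda\ge1$ is constant, then $y\le C\varepsilon$ on $\R_{\ge0}$.

Conversely, a plan that is not feasible on an interval is not trackable on it.
\end{thm}

\begin{proof}
The converse is Lemma~\ref{lem:limit}. For the rest, put $D=\sum_i\operatorname{diam}U_i$, and fix $y_0\in(0,1]$ so that $y\le y_0$ places $x$ in the interior of $X$.

\emph{An energy inequality.} Consider an interval on which $\lambda$ is constant, $y\le y_0$, and the plan has margin $\delta\ge0$. At almost every time we can choose $u'\in U$ with
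\[
\textstyle\sum_iJ_i(0,t)^Tu_i'=w(t)-\delta s/|s|,
\]
where $s/|s|$ is read as $0$ if $s=0$. Compare $u_i$ with $u_i'$ in \eqref{eq:law}. By \eqref{eq:c},
\[
\hat s_i^T(u_i-u_i')\le\rho\,c_i(u_i'-u_i^0)\le\rho\operatorname{diam}U_i.
\]
Summing, and using $|\hat s_i-s_i|\le\nu$ and \eqref{eq:defect}, we obtain
\[
s^T\textstyle\sum_iJ_i^T(u_i-u_i')\le D\varepsilon+D\Lambda\lambda\|x\|^2.
\]
The $J_i$ are Lipschitz and $U$ is bounded, so Assumption~\ref{as:2} gives a constant $C'$ with
\[
s^T\big(\textstyle\sum_iJ_i^Tu_i'-h\big)\le-\delta|s|+C'|s|y.
\]
The function $E=\frac12s^TMs$ satisfies
\[
\dot E=s^T\big(\textstyle\sum_iJ_i^Tu_i-h\big)+\lambda s^TM\dot x+\frac12s^T\dot Ms.
\]
Here $\dot M$ is bounded and $y\le|s|+(1+\lambda)|x|$. Consequently
\begin{equation}
\dot E\le-\delta|s|+C_\lambda(|x|^2+|s|^2)+D\varepsilon, \label{eq:energy}
\end{equation}
where $C_\lambda=C_0(1+\lambda)^2$, and $C_0\ge1$ is independent of $\lambda,\delta,\rho,\nu$ and the $\gamma_i$.

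\emph{Intervals without margin.} Add $\frac{d}{dt}\frac12|x|^2=-\lambda|x|^2+x^Ts$ to \eqref{eq:energy} and apply Gronwall's inequality to $E+\frac12|x|^2$. On a feasible interval that starts at $t_0$ and has length at most $T$,
\begin{equation}
y(t)\le A\big(y(t_0)+\sqrt\varepsilon\big), \label{eq:gap}
\end{equation}
with $A=A(\lambda,T)\ge1$, as long as $y\le y_0$. If the right side is less than $y_0$, then $y$ cannot reach $y_0$. By Theorem~\ref{th:ode}, the solution and the bound then extend over the whole interval. This proves (i).

\emph{Intervals with margin.} Let $\delta>0$ and $\lambda\ge1$. Put $a=2C_\lambda/\lambda$ and $F=E+\frac a2|x|^2$. By \eqref{eq:energy},
\[
\dot F\le-|s|\big(\delta-C_\lambda|s|-a|x|\big)-\tfrac{a\lambda}2|x|^2+D\varepsilon.
\]
There is $y_1=y_1(\lambda,\delta)\in(0,y_0]$ such that the factor in parentheses is at least $\lambda\overline m|s|/2$ when $y\le y_1$. In that region $\dot F\le-\lambda F+D\varepsilon$. Since $1\le a\le8C_0\lambda$, we have $\sqrt F\le C''\lambda y$ and $y\le C''\lambda\sqrt F$, with $C''$ independent of $\lambda$. Hence
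\begin{equation}
y(t)\le C_1\lambda^2\big(e^{-\lambda(t-t_0)/2}y(t_0)+\sqrt\varepsilon\big), \label{eq:window}
\end{equation}
with $C_1\ge1$ independent of $\lambda$. As before, this holds on the whole interval provided that $C_1\lambda^2(y(t_0)+\sqrt\varepsilon)<y_1$.

To prove (ii), take $A=A(0,T)$ and any $\lambda_*\ge1$ with
\[
AC_1\lambda_*^2e^{-\lambda_*\tau/2}\le\tfrac12.
\]
Let $Y_k$ be the value of $y$ at the end of the $k$th window, with $Y_0=0$. Applying \eqref{eq:gap} and then \eqref{eq:window} gives
\[
Y_{k+1}\le\tfrac12(Y_k+\sqrt\varepsilon)+C_1\lambda_*^2\sqrt\varepsilon.
\]
This recursion preserves the bound $Y_k\le(1+2C_1\lambda_*^2)\sqrt\varepsilon$. For $\varepsilon$ below a threshold independent of $k$, that bound also ensures the provisos of \eqref{eq:gap} and \eqref{eq:window}. By induction it holds for all $k$, and the same two estimates bound $y$ at intermediate times.

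To prove (iii), note that \eqref{eq:window} gives $y\le C_1\lambda^2\sqrt\varepsilon$ for all $t$. Inserting this in \eqref{eq:energy} yields $\dot E\le-\delta|s|+C_2\varepsilon$ for some $C_2$. Since $E(0)=0$, it follows that $E\le\frac12\overline m(C_2\varepsilon/\delta)^2$. Thus $s=O(\varepsilon)$ uniformly in time, and $\dot x=-\lambda x+s$ gives $y=O(\varepsilon)$.
\end{proof}

\begin{rem}
The constants in (i) do not involve any grasp quality. Also, the bound on $\hat s_i-s_i$ is used only while $y\le y_0$. For constant $\lambda$, $s_i$ is Lipschitz in time there, uniformly in $\rho$. Parts (i) and (iii) therefore cover asynchronous sampling and delay of the signals $s_i$, with $\nu$ proportional to the largest age of a sample.
\end{rem}

A fingertip holds only if the transmitted force $f_i$ lies in the friction cone. By \eqref{eq:agent}, $f_i$ depends on the acceleration, which Theorem~\ref{th:compact} does not make small. The next result closes this gap. Let $G(t)$ be the matrix that stacks the $J_i(0,t)$, put $c(u)=\sum_ic_i(u_i-u_i^0)$, and define the optimal centralized load distribution
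\[
u^*(t)=\operatorname{arg\,min}\{c(u):u\in U,\ G(t)^Tu=w(t)\}.
\]
For a point contact \eqref{eq:point} with initial friction cone $\mathcal F_i$, the sticking condition reads $f_i\in e^{S(x_\theta)}\mathcal F_i$.

\begin{thm}\label{th:force}
In the setting of Theorem~\ref{th:compact}(iii), fix the gains $\gamma_i$. Suppose that $w$ is Lipschitz, that $G(0)^Tu^0=w(0)$, and that $\nu\le\rho^{3/2}$. Then there is $C$ such that, for all small $\rho$ and almost all $t\ge0$,
\begin{equation}
|u(t)-u^*(t)|+|\ddot x(t)|\le C\rho^{1/4}. \label{eq:optimal}
\end{equation}
Suppose further that agent $i$ has a point contact, that $M_i$ and $h_i(0,0,t)$ are bounded, and that $h_i$ is Lipschitz in $(e_i,\dot e_i)$ near zero, uniformly in $t$. If, for some $\beta>0$,
\begin{equation}
\mathcal B\big(Q_i(0,t)v-h_i(0,0,t),\beta\big)\subset\mathcal F_i \label{eq:clear}
\end{equation}
for all $v\in U_i$ and $t\ge0$, then for all small $\rho$ the sticking condition holds for almost all $t\ge0$.
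\end{thm}

\begin{proof}
All constants and $O(\cdot)$ terms below are uniform in $t$ and in small $\rho$. By \eqref{eq:c}, $c$ is $\mu$-strongly convex on $U$ for some $\mu>0$. For $\chi\in\R^n$ define
\[
\Phi(\chi,t)=\max_{v\in U}\big\{\chi^T(w(t)-G(t)^Tv)-c(v)\big\},
\]
and let $\hat u(\chi,t)$ be the unique maximizer. The problem separates over the agents, and $\hat u_i$ is the value of \eqref{eq:law} at $\xi_i=J_i(0,t)\chi$. The function $\Phi$ is convex and $C^1$ in $\chi$, with $\nabla\Phi=w-G^T\hat u$.

By continuity the margin condition holds at every $t$. Hence $\Phi\ge\delta|\chi|-D$, while $\Phi(0,t)=0$. So $\Phi(\cdot,t)$ has a minimizer $\chi^*$ with $|\chi^*|\le D/\delta$. There $G^T\hat u=w$. Any $v\in U$ with $G^Tv=w$ satisfies $-c(v)\le\Phi(\chi^*,t)=-c(\hat u(\chi^*,t))$. Thus $\hat u(\chi^*,t)=u^*(t)$ and $\min\Phi(\cdot,t)=-c(u^*(t))$.

Now let $\chi=s/\rho$. By Theorem~\ref{th:compact}(iii), $y=O(\rho)$ and $|\chi|\le B$ for a constant $B\ge D/\delta$. Put $\Delta=\Phi(\chi,t)-\min\Phi(\cdot,t)$. Strong concavity of the maximized function, tested at $v=u^*$, and convexity of $\Phi$ give
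\begin{equation}
\tfrac\mu2|\hat u(\chi,t)-u^*(t)|^2\le\Delta\le2B|\nabla\Phi(\chi,t)|. \label{eq:Delta}
\end{equation}
By \eqref{eq:defect} and $\nu\le\rho^{3/2}$, we have $\hat s_i/\rho=J_i(0,t)\chi+O(\sqrt\rho)$. The law \eqref{eq:law} is Lipschitz, so $u=\hat u(\chi,t)+O(\sqrt\rho)$. Equation \eqref{eq:coupled} becomes
\[
\rho M\dot\chi=-\nabla\Phi(\chi,t)+O(\sqrt\rho).
\]
On $|\chi|\le B$, both $\Phi$ and its minimum are Lipschitz in $t$. Hence $\Delta$ is locally absolutely continuous along the solution. Young's inequality and \eqref{eq:Delta} give
\[
\dot\Delta\le-\frac{|\nabla\Phi|^2}{2\overline m\rho}+O(1)\le-\frac{\Delta^2}{8\overline mB^2\rho}+O(1).
\]
Initially $\chi=0$ and $\nabla\Phi=w(0)-G(0)^Tu^0=0$, so $\Delta(0)=0$. It follows that $\Delta=O(\sqrt\rho)$. Then \eqref{eq:Delta} gives $u-u^*=O(\rho^{1/4})$. Since $M\ddot x=G^T(u-u^*)+O(\rho)$, we obtain \eqref{eq:optimal}.

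Finally, $\ddot e_i=O(\rho^{1/4})$ and $x_\theta=O(\rho)$, so \eqref{eq:agent} gives
\[
e^{-S(x_\theta)}f_i=Q_i(0,t)u_i^*-h_i(0,0,t)+O(\rho^{1/4}).
\]
By \eqref{eq:clear}, this lies in $\mathcal F_i$ for small $\rho$.
\end{proof}

\begin{rem}
The condition $G(0)^Tu^0=w(0)$ holds if the plan starts with zero velocity and acceleration, and each agent takes for $u_i^0$ the command with which it is holding the object at rest. To meet \eqref{eq:clear}, an agent needs only local data. Let $Q_i=I$ and $|h_i(0,0,t)|\le\bar h_i$, and let $\mathcal F_i$ have unit axis $n_i$ and half-angle $\vartheta_i$. Then any $U_i\subset\mathcal F_i+(\bar h_i+\beta)n_i/\sin\vartheta_i$ satisfies \eqref{eq:clear}.

Some such allowance is unavoidable without force sensing. Adding a vector $v$ to $h_i$ and subtracting $\partial k_i^Tv$ from $h_O$ leaves \eqref{eq:coupled}, and hence all motion measurements, unchanged. Yet it shifts $f_i$ by $-v$.
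\end{rem}

\subsection{High-Level Plan Generation}
Let the system start in $\pi_{j_1}$. Take $o=p^c_{j_1}$ and $\|x\|=|x_p|+l_0|x_\theta|$, and let $p_d(t)=g_d(t)(p_O(0))$. Since $|p_O(0)-o|<l_0$,
\begin{equation}
|p_O(t)-p_d(t)|\le\|x(t)\|. \label{eq:com}
\end{equation}
We say that a plan \emph{realizes} a finite or infinite run $r$ with clearance $l_1>0$ if $|p_d(t_m)-p^c_{j_m}|\le l_0-l_1$ for all $m$, and
\[
\mathcal B(p_d(t),\hat L+l_1)\subset\pi_{j_m}\cup\pi_{j_{m+1}},\quad t\in[t_m,t_{m+1}].
\]

In \cite{VD17}, a run satisfying $\phi$ is extracted from a transition system that assigns a duration to each pair of adjacent regions. For positive durations, every run of that system is realized by smooth rest-to-rest translations through the vectors $p^c_{j_{m+1}}-p^c_{j_m}$. The clearance is $l_0-|p_O(0)-o|$. Plans that rotate the object or do not stop are also allowed here.

\begin{thm}\label{th:mitl}
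Let a plan realize a run $r$ with clearance $l_1>0$, and let its initial velocity equal that of the object. The protocol \eqref{eq:si}, \eqref{eq:law}, with suitable parameters, makes \eqref{eq:coupled} execute $r$ in each of these cases:

(a) the input sets are conic, the measurements are exact, and the team has force closure on a neighborhood of $x=0$;

(b) the hypotheses of Theorem~\ref{th:compact}(ii) or (iii) hold, and $\nu$ is small enough;

(c) the run is finite, the $U_i$ are compact, Assumption~\ref{as:2} holds, $\nu$ is small enough, and the plan is the motion produced by some measurable input with values in $U$.

In cases (a) and (b), if $r$ satisfies $\phi$, the protocol solves Problem~\ref{pr:1}.
\end{thm}

\begin{proof}
We have $x(0)=\dot x(0)=0$. In case (a), choose $\psi\equiv\bar\psi<l_1$ so small that force closure holds on the ball of radius $\bar\psi$ and $2\Lambda\bar\psi<\sigma$. Then \eqref{eq:tuning} holds with $\ell=0$, any $\lambda>0$ and $\kappa=\sigma\lambda/2$, and Theorem~\ref{th:cone} applies. In case (b), apply Theorem~\ref{th:compact} with $\varepsilon$ small. In case (c), $x\equiv0$ solves \eqref{eq:coupled} for an admissible input, so the plan is feasible and Theorem~\ref{th:compact}(i) applies.

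In every case the inputs are bounded and $\|x\|<l_1$ throughout the run. By \eqref{eq:com}, the system is in $\pi_{j_m}$ at time $t_m$, and its volume stays in $\mathcal B(p_d(t),\hat L+l_1)$. It therefore performs each transition of $r$ at the prescribed times.
\end{proof}

Case (c) shows that decentralized, model-free execution costs no time. A transition that any admissible input completes with positive clearance is completed by the protocol in the same duration, once that motion is supplied as the plan. Finding a feasible plan under input limits still requires prior information on the load. In case (a), only bounds on $\sigma$, $\Lambda$, $l_1$ and the radius of force closure are needed.

\section{Examples}\label{sec:examples}

\emph{Three fingertips.} Place three point contacts at equal spacing on a great circle of a ball. Let $Q_i=I$, and let $K_i$ be any closed convex cone with the inward unit normal $n_i$ in its interior. No agent can determine the pose, apply a torque at its contact, or pull if its cone is narrow.

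Suppose that $P_{K_i}(J_iv)=0$ at $x=0$ for all $i$. Then $n_i^TJ_iv\le0$ by \eqref{eq:proj}. These three numbers sum to zero, because the normals have zero resultant wrench, so each vanishes. Since $n_i$ is interior to $K_i$, this forces $J_iv=0$. The contacts are not collinear, so $v=0$. By compactness, \eqref{eq:closure} holds near $x=0$, and it does not depend on the plan. Theorem~\ref{th:mitl}(a) thus applies, from rest, to every run of the transition system of \cite{VD17}.

\emph{The square root in Theorem~\ref{th:compact}(i).} Let $n=N=1$, $0<\nu\le1$, $e_1=\sqrt\nu\,x$ and $U_1=[-1,1]$, and consider
\[
\ddot x=\sqrt\nu\,u_1-w,\qquad w=\pm\sqrt\nu.
\]
The plan is feasible for both signs, and the constants of Theorem~\ref{th:compact}(i) are uniform over this family. Take any deterministic causal controller that reads $e_1$ and $\dot e_1$ with errors of at most $\nu$. Let $x_0$ be its noise-free response to $w=0$. Under the same input, the two loads produce $x_0\mp\sqrt\nu\,t^2/2$. On $[0,1]$ the corresponding measurements differ from those of $x_0$ by at most $\nu$, so noise can hide the difference. For one sign, $|x(1)|\ge\sqrt\nu/2$. No such controller has a better order in $\nu$ with constants independent of the grasp quality.

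\emph{The windows in Theorem~\ref{th:compact}(ii).} Let $e_1=x$ and $U_1=[-1,1]$, and consider $\ddot x=x+u_1-w$ with constant $w=\pm1$ and zero initial state. The plan is always feasible but never has a positive margin. We have
\[
x(t)+\dot x(t)=\int_0^te^{t-t'}\big(u_1(t')-w\big)\,dt'.
\]
The integrand has constant sign. The state is therefore bounded only if $u_1=w$ almost everywhere, and then $x\equiv0$. A deterministic controller that does not know $w$ cannot answer the measurement $x\equiv0$ with both $u_1\equiv1$ and $u_1\equiv-1$. Feasibility alone is thus insufficient over an infinite horizon.

\section{Conclusion and Future Work}\label{sec:concl}
Timed abstractions for cooperative manipulation do not require rigid grasps, known offsets or unconstrained inputs. With closed contacts, one local rule tracks under all loads exactly when conic inputs have force closure. Over a finite horizon, for Lipschitz dynamics and zero initial error, it tracks exactly the plans that compact inputs make feasible. Under the further hypotheses of Theorem~\ref{th:force}, it also distributes the load almost optimally and maintains frictional contacts. The analysis does not cover rolling or sliding contacts, the internal motion of redundant arms, or drifting clocks. These are natural subjects for further work.

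\begin{thebibliography}{99}
\bibitem{VD17} C.~K. Verginis and D.~V. Dimarogonas, ``Distributed cooperative manipulation under timed temporal specifications,'' arXiv:1610.00913, 2016.
\bibitem{VD18} C.~K. Verginis and D.~V. Dimarogonas, ``Timed abstractions for distributed cooperative manipulation,'' \emph{Autonomous Robots}, vol.~42, 2018.
\bibitem{VMD20} C.~K. Verginis, M.~Mastellaro, and D.~V. Dimarogonas, ``Robust cooperative manipulation without force/torque measurements: Control design and experiments,'' arXiv:1710.11088, 2017.
\bibitem{Sewlia22} M.~Sewlia, C.~K. Verginis, and D.~V. Dimarogonas, ``Cooperative object manipulation under signal temporal logic tasks and uncertain dynamics,'' \emph{IEEE Robot. Autom. Lett.}, vol.~7, 2022.
\bibitem{Culbertson21} P.~Culbertson, J.-J. Slotine, and M.~Schwager, ``Decentralized adaptive control for collaborative manipulation of rigid bodies,'' \emph{IEEE Trans. Robot.}, vol.~37, 2021.
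\bibitem{Shaw23} W.~Shaw Cortez, C.~K. Verginis, and D.~V. Dimarogonas, ``A distributed, event-triggered, adaptive controller for cooperative manipulation with rolling contacts,'' \emph{IEEE Trans. Robot.}, vol.~39, 2023.
\bibitem{Wang16} Z.~Wang and M.~Schwager, ``Force-amplifying $N$-robot transport system (Force-ANTS) for cooperative planar manipulation without communication,'' \emph{Int. J. Robot. Res.}, vol.~35, pp.~1564--1586, 2016.
\bibitem{Nguyen26} D.~A. Nguyen, P.~D. Hung, and T.~D. Ngo, ``DNPush: Distributed nonparallel pushing force control of multi-robot systems for object transportation,'' arXiv:2610.04764, 2026.
\bibitem{Pandit26} B.~Pandit, M.~S. Gadde, A.~K. Shrestha, and A.~Fern, ``Learning multi-humanoid pickup and transport via decentralized object-centric control,'' arXiv:2609.17824, 2026.
\bibitem{IRS02} A.~Ilchmann, E.~P. Ryan, and C.~J. Sangwin, ``Tracking with prescribed transient behaviour,'' \emph{ESAIM Control Optim. Calc. Var.}, vol.~7, pp.~471--493, 2002.
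\bibitem{BR14} C.~P. Bechlioulis and G.~A. Rovithakis, ``A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems,'' \emph{Automatica}, vol.~50, pp.~1217--1226, 2014.
\bibitem{Berger24} T.~Berger, ``Input-constrained funnel control of nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, pp.~5368--5382, 2024.
\bibitem{Das25} R.~Das and P.~Jagtap, ``Prescribed performance control of unknown Euler--Lagrange systems under input constraints,'' arXiv:2507.01426, 2025.
\bibitem{Pyat88} E.~S. Pyatnitskii, ``The decomposition principle in the control of mechanical systems,'' \emph{Dokl. Akad. Nauk SSSR}, vol.~300, pp.~300--303, 1988.
\bibitem{Ziv12} M.~M. \v{Z}ivanovi\'c and M.~P. Lazarevi\'c, ``Using the decomposition principle to stabilize the nominal motion of a mechanical system with given accuracy,'' \emph{Autom. Remote Control}, vol.~73, pp.~2001--2020, 2012.
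\bibitem{Paul26} C.~K. Paul and P.~Jagtap, ``Velocity-free funnel control of Euler--Lagrange systems: An artificial-delay approach,'' arXiv:2611.16707, 2026.
\bibitem{BPZ04} G.~Bartolini, E.~Punta, and T.~Zolezzi, ``Simplex methods for nonlinear uncertain sliding-mode control,'' \emph{IEEE Trans. Autom. Control}, vol.~49, 2004.
\bibitem{KS88} N.~N. Krasovskii and A.~I. Subbotin, \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{OK95} Yu.~S. Osipov and A.~V. Kryazhimskii, \emph{Inverse Problems for Ordinary Differential Equations: Dynamical Solutions}. Gordon and Breach, 1995.
\bibitem{Zhao14} C.~Zhao, U.~Topcu, N.~Li, and S.~Low, ``Design and stability of load-side primary frequency control in power systems,'' \emph{IEEE Trans. Autom. Control}, vol.~59, 2014.
\bibitem{AFH96} R.~Alur, T.~Feder, and T.~A. Henzinger, ``The benefits of relaxing punctuality,'' \emph{J. ACM}, vol.~43, pp.~116--146, 1996.
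\bibitem{Hale80} J.~K. Hale, \emph{Ordinary Differential Equations}, 2nd~ed. Krieger, 1980.
\bibitem{FC92} C.~Ferrari and J.~Canny, ``Planning optimal grasps,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 1992, pp.~2290--2295.
\end{thebibliography}

\end{document}
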